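# HOW EXPLOITABLE IS AN EXPERT-REGULARIZED EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of an expert's robustness survives when both players of a zero-sum game are anchored to expert policies by a KL penalty. Let payoffs be bounded by one and let the penalty weight be $\tau\le1$. Suppose the experts have exploitability at most $\epsilon\le1$ and play every action with probability at least $e^{-B}\le1/8$. We determine the worst-case exploitability of the regularized equilibrium up to absolute constants. In matrix games with $e^{-B}\le\epsilon$, it is $\min\{1,\tau B,\sqrt{\epsilon/\tau},\epsilon/\tau^2\}$. Anchoring can therefore raise exploitability from $\epsilon$ to $\min\{1,(\epsilon B)^{1/3}\}$, already in $4\times4$ games. In Markov games and convex Markov games with discount $\gamma\ge1/2$ and arbitrary full-support initial distributions, it is
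$$\min\{1,\tau B\}\cdot\min\{1,\epsilon/\tau\}^{\theta},\qquad \theta=\frac{\log(1/\gamma)}{\log(1/\gamma)+B}.$$
Hence the usual $O(\tau B)$ guarantee, which ignores expert quality, remains tight for experts whose exploitability is exponentially small in the horizon. When initial probabilities are bounded below, we determine the worst case up to a factor cubic in the horizon.

## 1 INTRODUCTION

Anchored self-play starts from a good policy and trains it against itself under a KL penalty. The anchor may be cloned from human play (Jacob et al., 2022; Bakhtin et al., 2022), or it may be a precomputed strategy that is refined at test time (Kubicek et al., 2026). Anonymous (2027) recently analyzed this procedure in zero-sum convex Markov games. They show that anchoring both players supplies the curvature needed for alternating softmax policy gradient to reach the regularized equilibrium.

An opponent met after training pays no penalty, so the policy must also be judged in the original game. Corollary 10 of Anonymous (2027) does so through a bias bound of order $\tau B$. To reach exploitability $\delta$, it takes $\tau$ of order $\delta/B$. This nearly removes the anchor and inflates an iteration bound that scales as $\tau^{-3}$. Yet a full-support expert pair that is already a Nash equilibrium is left unchanged at every $\tau$. One would expect nearly unexploitable experts to permit a much stronger anchor.

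**Scope of the results.** We treat finite two-player zero-sum games, stationary policies, and the ranges in Assumption 1. The bounds are worst-case and concern the exact regularized equilibrium, whichever algorithm computes it. Theorem 9 leaves a gap of order $(1-\gamma)^{-3}$.

Our question is: *how far can the $O(\tau B)$ guarantee be improved when the experts are themselves hard to exploit?*

### 1.1 Contributions

- *A cube-root law.* We give matching upper and lower bounds for matrix games (Theorem 4). When $e^{-B}\le\epsilon$, the worst weight yields exploitability of order $\min\{1,(\epsilon B)^{1/3}\}$ (Corollary 6).
- *A separation between linear and convex utilities.* With one state and fixed $\tau$ and $B$, the worst case as $\epsilon\to0$ is of order $\epsilon$ for matrix games and $\sqrt\epsilon$ for convex games (Theorem 4).
- *The exact exponent for Markov games.* Without a floor on initial probabilities, expert quality enters only through the power $\theta\le2(1-\gamma)/B$ (Theorem 7). Theorem 9 quantifies the effect of such a floor. Other smooth statewise penalties can also make nearly unexploitable experts exploitable by a constant (Proposition 10).

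**Technical ingredients.** The matrix lower bound is a lever. A small change in a rare action of player 1 moves player 2, who in turn moves the common actions of player 1 much further. A rare action of player 2 can punish this movement, but the anchor keeps it from being played often. In Markov games, we hide this game behind a sequence of rare moves that an exploiter can make with certainty. The upper bounds show that no other mechanism does substantially more damage.

| Reference | Setting | Exploitability | Type |
|---|---|---|---|
| Jacob et al. (2022) | Matrix | $\tau B$ | upper bound |
| Anonymous (2027) | cMG | $\tau B$ | upper bound |
| Kubicek et al. (2026) | Matrix | $\epsilon+\sqrt{\epsilon/\tau}$ | upper bound |
| **Corollary 6** | Matrix, $e^{-B}\le\epsilon$ | $\min\{1,\tau B,\sqrt{\epsilon/\tau},\epsilon/\tau^2\}$ | **tight** |
| **Theorem 7** | MG and cMG | $\min\{1,\tau B\}\min\{1,\epsilon/\tau\}^\theta$ | **tight** |

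Table 1: Bounds on the regularized equilibrium, up to constants and under Assumption 1. MG = Markov game; cMG = convex Markov game.

### 1.2 Related Work

The closest result is Theorem 3 of Kubicek et al. (2026). For games represented by a payoff matrix, they bound the exploitability of the regularized equilibrium by that of the anchor plus a Pinsker term. In our notation this gives $\epsilon+O(\sqrt{\epsilon/\tau})$, and our square-root upper bound follows the same route. We show that this bound is loose in matrix games when $\epsilon^{1/3}\ll\tau\le1$. We also show that it does not extend to discounted KL in Markov games.

Johanson et al. (2007) showed that tying an opponent to a model trades robustness for exploitation of that model. Tang et al. (2024) and Bergerault et al. (2026) show that accurate imitation need not give low exploitability. We assume that the imitated policy already has low exploitability and study the anchoring step that follows. Cai et al. (2024) show that the duality gap of optimistic multiplicative weights can be large late in training. Their result concerns a trajectory, whereas ours concerns an equilibrium.

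## 2 PRELIMINARIES

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We write $H=1/(1-\gamma)$ and use TV for total variation distance.

### 2.1 (Convex) Markov Games

A game has finitely many states, finite action sets at each state, a transition kernel, a discount $\gamma$, and a full-support initial distribution $\varrho$. Player 1 minimizes and player 2 maximizes. Stationary policies $(x,y)$ induce the occupancies
$$d^{x,y}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad \lambda^{x,y}(s,a,b)=d^{x,y}(s)\,x_s(a)\,y_s(b).$$

**Definition 1** (cMG; cf. Gemp et al., 2024). The utility is $U(x,y)=F(\lambda^{x,y})$. On distributions with positive state marginals, $F$ is continuously differentiable and $\|\nabla F\|_\infty\le1$. With the opponent's policy fixed, $U$ is convex in player 1's state-action occupancy and concave in player 2's. An *MG* has $F(\lambda)=\langle r,\lambda\rangle$. A *matrix game* is a one-state MG.

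### 2.2 Anchoring and Exploitability

Given expert policies $(p,q)$, let
$$K_1(x,y)=\sum_sd^{x,y}(s)\,\mathrm{KL}(x_s\|p_s),\qquad K_2(x,y)=\sum_sd^{x,y}(s)\,\mathrm{KL}(y_s\|q_s).$$

**Definition 2.** A *regularized Nash equilibrium* (RNE) is a saddle point of $U^\tau=U+\tau K_1-\tau K_2$. The *exploitability* of a profile is
$$\mathrm{Ex}(x,y)=\max_{y'}U(x,y')-\min_{x'}U(x',y).$$

Discounted KL is strictly convex in a player's own occupancy and linear in the opponent's (Anonymous, 2027, Lemmas 5 and 7). Regularized best responses are therefore unique. Since saddle points are interchangeable, there is at most one RNE.

**Assumption 1.** We have $\epsilon,\tau\in(0,1]$, $\gamma\in[1/2,1)$ and $p_0=e^{-B}\in(0,1/8]$. All expert probabilities are at least $p_0$, and $\mathrm{Ex}(p,q)\le\epsilon$.

**Definition 3.** Fix these parameters and a class $\mathsf C\in\{\mathrm{MG},\mathrm{cMG}\}$. Let $\mathcal W_{\mathsf C}$ be the supremum of the exploitability of an RNE, over games in $\mathsf C$ and experts satisfying Assumption 1. Let $\mathcal W^1_{\mathsf C}$ be the supremum over one-state games, and $\mathcal W_{\mathsf C}(\varrho_{\min})$ the supremum over games with $\min_s\varrho(s)\ge\varrho_{\min}$.

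The answers involve $f=\min\{1,\epsilon/\tau\}$ and two functions on $[0,1]$:
$$\Phi_{\rm MG}(u)=\min\Big\{\frac u\tau,\ \sqrt u,\ \tau\log\Big(1+\frac u{p_0}\Big)\Big\},\qquad \Phi_{\rm cMG}(u)=\min\Big\{\sqrt u,\ \tau\log\Big(1+\sqrt{\frac u{p_0}}\Big)\Big\}.$$
Both satisfy $\Phi_{\mathsf C}(u)\ge\tau u$, by concavity, and $\Phi_{\mathsf C}(1)\asymp\min\{1,\tau B\}$.

## 3 INSIGHTS ON TWO-SIDED ANCHORING

From now on $(x,y)$ denotes the RNE. We measure its distance from the experts at a state $s$ in three ways:

- $D(s)=\|x_s-p_s\|_1+\|y_s-q_s\|_1$;
- $\kappa(s)=\mathrm{KL}(x_s\|p_s)+\mathrm{KL}(y_s\|q_s)$;
- $L(s)\in[0,B]$, the largest of the log-ratios $\log\frac{x_s(a)}{p_s(a)}$ and $\log\frac{y_s(b)}{q_s(b)}$.

**Lemma 1.** *The RNE has full support. If $y'$ and $x'$ are unregularized best responses to $x$ and $y$, then*
$$\mathrm{Ex}(x,y)\le\epsilon+\|\lambda^{x,y'}-\lambda^{p,y'}\|_1+\|\lambda^{x',y}-\lambda^{x',q}\|_1\le\epsilon+H\langle d^{x,y'}+d^{x',y},D\rangle,\tag{1}$$
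$$\mathrm{Ex}(x,y)\le\tau\langle d^{x,y'}+d^{x',y},L\rangle.\tag{2}$$

In particular, $\mathrm{Ex}(x,y)\le2\min\{1,\tau B\}$. Both bounds weight states by how often an exploiter visits them. Expert quality controls the distances under different weights.

**Lemma 2.** *We have $K_1(x,q)+K_2(p,y)\le\epsilon/\tau$. At every state, $D\le2\sqrt\kappa$ and $L\le2\log(1+\sqrt{\kappa/p_0})$.*

For bilinear payoffs the square roots can be removed.

**Lemma 3.** *Consider a payoff matrix with entries in $[-R,R]$, where $R\ge1$. If the experts have probabilities at least $p_0$ and exploitability at most $\tau u$, then*
$$\kappa\le u,\qquad D\le6Ru/\tau,\qquad L\le6\log(1+u/p_0).$$

## 4 AMPLIFICATION IN ONE-STATE GAMES

With a single state, the estimates of Section 3 combine to give the exact order.

**Theorem 4.** *Under Assumption 1, $\mathcal W^1_{\mathsf C}\asymp\Phi_{\mathsf C}(f)$ for both classes.*

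The lower bound comes from the following games, which we call *cores*.

**Lemma 5.** *For each class $\mathsf C$ and each $u\in(0,1]$, there is a one-state game $U_0$ in $\mathsf C$, with at most four actions per player and expert probabilities at least $p_0$, whose RNE $(x,y)$ satisfies*
$$U_0(p,\cdot)\equiv0,\qquad \mathrm{Ex}(p,q)\le\tau u/2,\qquad \max_{y'}U_0(x,y')\gtrsim\Phi_{\mathsf C}(u).$$

**Corollary 6** (Cube-root law). *Under Assumption 1, if $p_0\le\epsilon$, then*
$$\mathcal W^1_{\rm MG}\asymp\min\{1,\ \tau B,\ \sqrt{\epsilon/\tau},\ \epsilon/\tau^2\},$$
*and $\sup_{\tau\le1}\mathcal W^1_{\mathsf C}\asymp\min\{1,(\epsilon B)^{1/3}\}$ for both classes.*

*Remark 1.* Matches against the experts do not reveal this loss. The proof of Lemma 2 shows that $U(p,y)-U(x,q)\ge0$. Summed over the two seats, the RNE never loses to the experts.

## 5 AMPLIFICATION IN MARKOV GAMES

With several states, an exploiter can steer play to places that the experts rarely visit. Each rare move reduces the experts' discounted reach by $\gamma p_0$, but the exploiter's only by $\gamma$. The exponent $\theta$ is defined by $(\gamma p_0)^\theta=\gamma$.

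**Theorem 7.** *Under Assumption 1,*
$$\mathcal W_{\rm MG}\asymp\mathcal W_{\rm cMG}\asymp\min\{1,\tau B\}\,f^{\theta}.$$

**Corollary 8.** *Under Assumption 1, if $\epsilon\ge p_0^{H}$, then $\mathcal W_{\rm MG}\asymp\min\{1,\tau B\}$. For $\delta$ below an absolute constant, a weight $\tau\le1$ then guarantees exploitability $\delta$ on this class only if $\tau\lesssim\delta/B$.*

So the order of the weight chosen in Corollary 10 of Anonymous (2027) cannot be improved on this class. Their algorithm constrains the logits, but this does not avoid the examples. The RNE has full support, so it is also the constrained equilibrium for every sufficiently large radius.

A floor on the initial distribution helps once it exceeds $f$.

**Theorem 9.** *Under Assumption 1, let $\varrho_{\min}\in(0,1/8]$ and $\bar f=\min\{1,f/\varrho_{\min}\}$. For both classes,*
$$\Phi_{\mathsf C}(\bar f)\,(f/\bar f)^\theta\ \lesssim\ \mathcal W_{\mathsf C}(\varrho_{\min})\ \lesssim\ H^3\,\Phi_{\mathsf C}(\bar f)\,(f/\bar f)^\theta.$$

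**Other penalties.** The loss of robustness is not specific to KL.

**Proposition 10.** *Fix $\gamma\ge1/2$ and $\tau>0$. Replace KL at each state by a penalty that is continuous and convex in the policy, uniquely minimized at the expert, and differentiable there. Then there is $c>0$ with the following property. For every $\epsilon>0$, some three-state MG has full-support experts with $\mathrm{Ex}(p,q)\le\epsilon$, while every regularized saddle point has exploitability at least $c$.*

Here the smallest expert and initial probabilities shrink with $\epsilon$.

*Remark 2.* A player's loss is controlled by the opponent's anchor. With separate weights $\tau_1,\tau_2$, the saddle inequalities give, for every $y'$,
$$U(x,y')-\tau_2B\le U^\tau(x,y')\le U^\tau(p,y)\le U(p,y).$$
Thus $x$ concedes at most $\tau_2B$ more than $p$ in the worst case, whatever $\tau_1$ is. Solving one such game per player limits the damage, at the price of weak curvature on one side.

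## 6 CONCLUSION

Anchoring both players can make a nearly unexploitable pair of experts far more exploitable. Under Assumption 1, we determined the worst case up to constants, both for one-state games and for Markov games without a floor on initial probabilities. The exact horizon dependence in Theorem 9 and the range $\tau>1$ remain open.

## A PROPERTIES OF THE RNE: PROOFS OF SECTION 3

We use Pinsker's inequality and the Hellinger bound
$$\sum_i\big(\sqrt{P_i}-\sqrt{P'_i}\big)^2\le\mathrm{KL}(P'\|P).\tag{3}$$

*Proof of Lemma 1.* Fix $x$. Player 2's occupancies $\nu(s,b)$ form a convex set. On it, $U$ is concave, $K_1$ is linear, and
$$K_2=\sum_{s,b}\nu(s,b)\log\frac{\nu(s,b)}{d(s)q_s(b)},\qquad d(s)=\sum_b\nu(s,b)>0.$$
Suppose some $y_s(b)=0$. A step of length $t$ toward the occupancy of $q$ changes $K_2$ by $ct\log t+O(t)$ with $c>0$, and changes the other terms by $O(t)$. This contradicts the optimality of $y$. The same argument applies to $x$.

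The gradient of $K_2$ at the occupancy $\nu$ of $y$ is $\log(y/q)$. Let $\nu'$ be the occupancy of $y'$. Concavity and first-order optimality give
$$\begin{aligned}U(x,y')-U(x,y)&\le\tau\langle\nu'-\nu,\log(y/q)\rangle-\tau K_1(x,y')+\tau K_1(x,y)\\&\le\tau\langle d^{x,y'},L\rangle-\tau K_2(x,y)+\tau K_1(x,y).\end{aligned}$$
Adding the corresponding inequality for player 1 cancels the last two terms and proves (2).

The first inequality in (1) holds because $U(p,y')-U(x',q)\le\epsilon$ and $F$ is 1-Lipschitz in $\ell_1$. The second is the simulation argument (Kearns & Singh, 2002). Couple the runs of $(x,y')$ and $(p,y')$ until player 1's actions first differ, using a maximal coupling at each step. Then
$$\Pr(\text{the runs differ by the end of step }t)\le\sum_{j\le t}\mathbb E\,\mathrm{TV}(x_{s_j},p_{s_j}),\tag{4}$$
where the expectation may be taken under either profile. Multiplying by $2(1-\gamma)\gamma^t$ and summing gives $\|\lambda^{x,y'}-\lambda^{p,y'}\|_1\le H\langle d^{x,y'},D\rangle$. The other term is symmetric. □

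*Proof of Lemma 2.* The saddle inequalities give $U^\tau(x,q)\le U^\tau(p,y)$, that is,
$$\tau K_1(x,q)+\tau K_2(p,y)\le U(p,y)-U(x,q)\le\epsilon.$$
Pinsker's inequality gives the bound on $D$. Keeping one term of (3) gives $p_0(e^{L/2}-1)^2\le\kappa$. □

*Proof of Lemma 3.* Let $A$ be the matrix, $z=(x,y)$ and $w=(p,q)$. The linear map $G(x,y)=(Ay,-A^\top x)$ is skew-symmetric. The RNE conditions say that $\tau\log(z/w)=-Gz$, up to an additive constant for each player.

Define the experts' regrets
$$v_a=p^\top Aq-(Aq)_a,\qquad v_b=(A^\top p)_b-p^\top Aq.$$
Each player's regrets have mean zero under that player's expert. Their maxima $e_1,e_2\ge0$ satisfy $e_1+e_2\le\tau u$. Put $J=\langle z-w,\log(z/w)\rangle\ge\kappa$. Then
$$\tau J=p^\top Ay-x^\top Aq=\langle z-w,v\rangle\le\tau u,\tag{5}$$
which proves $\kappa\le u$.

*The bound on $L$.* We claim that $J\le8u^2/p_0$. For $u\ge p_0$ this follows from (5), so let $u\le p_0$. Lemma 2 then gives $z_i\le4w_i$ for all $i$, and hence
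$$J\ge\sum_i\frac{(z_i-w_i)^2}{\max\{z_i,w_i\}}\ge\frac14\sum_i\frac{(z_i-w_i)^2}{w_i}.$$
Because the regrets have mean zero, $\sum_iw_i|v_i|\le2\tau u$ and $|v_i|\le\tau u/p_0$. Applying Cauchy–Schwarz in (5) gives $\tau J\le\sqrt{4J}\sqrt{2\tau^2u^2/p_0}$, which proves the claim. Lemma 2 now yields
$$L\le2\log(1+\sqrt8\,u/p_0)\le6\log(1+u/p_0).$$

*The bound on $D$.* We use an entropic form of the residual error bound for strongly monotone problems (Pang, 1987). Let $\tilde w\propto we^{v/\tau}$, normalized separately for each player. By Jensen's inequality both normalizers are at least one. Player $i$'s block of $\tilde w$ is therefore at most $e^{e_i/\tau}$ times the expert, and so lies within TV distance $1-e^{-e_i/\tau}\le e_i/\tau$ of it. Thus $\|\tilde w-w\|_1\le2u$.

Up to a constant for each player, $\tau\log(z/\tilde w)=G(w-z)$. Pinsker's inequality and skew-symmetry give
$$\frac\tau2\|z-\tilde w\|_1^2\le\langle z-\tilde w,G(w-z)\rangle=\langle z-\tilde w,G(w-\tilde w)\rangle\le2Ru\,\|z-\tilde w\|_1.$$
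Hence $D\le2u+4Ru/\tau\le6Ru/\tau$. □

## B ONE-STATE GAMES: PROOFS OF SECTION 4

### B.1 Construction of the Cores

*Proof of Lemma 5.* We choose the equilibrium first and then solve for the payoffs. Let $k\le10^{-4}$ be a positive absolute constant, fixed at the end. Constants hidden in $O(\cdot)$ and $\gtrsim$ do not depend on $k$ until then. We use $\operatorname{artanh}t\le2t$ on $[0,1/2]$.

**The punishing action.** In both cores, player 1 chooses a sign $X\in\{\pm1\}$, which is uniform under $p$. Player 2 chooses a bit $N\in\{0,1\}$, which has mean $n=2p_0$ under $q$. Given a target mean $\xi\in(0,2k]$ for $X$, define $l$, $c_2$ and $\zeta$ by
$$l=\min\Big\{\frac\xi{4\tau},\ \log\Big(1+\frac\xi{\sqrt n}\Big)\Big\},\qquad c_2=\frac{\tau l}\xi,\qquad \operatorname{logit}(n+\zeta)=\operatorname{logit}(n)+l.$$
Then $0\le\zeta\le n(e^l-1)$, so $l\zeta\le n(e^l-1)^2\le\xi^2$. Consequently
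$$c_2\le1/4,\qquad c_2\zeta\le\tau\xi.\tag{6}$$

**The convex core.** Take $\xi=k\sqrt u$ and
$$U_0=c_2\,\mathbb E[X(N-n)]-c_3\,\mathbb EX+\frac\tau8(\mathbb EX)^2,\qquad c_3=\tau\operatorname{artanh}\xi+\frac{\tau\xi}4+c_2\zeta\le4\tau\xi.$$
This utility is convex for player 1 and linear for player 2. Its gradient is bounded by one, and $U_0(p,\cdot)\equiv0$.

The definitions of $c_3$ and $\zeta$ are the two first-order conditions at $\mathbb EX=\xi$ and $\mathbb EN=n+\zeta$. This profile is therefore the RNE. The experts satisfy
$$\mathrm{Ex}(p,q)\le2c_3^2/\tau\le32k^2\tau u\le\tau u/2.$$
Against $x$, the action $N=1$ earns at least
$$c_2\xi(1-n)-c_3\xi\ge\tfrac34\tau l-4k^2\tau u.$$
By concavity of the logarithm, $\tau l\gtrsim k\,\Phi_{\rm cMG}(u)$.

**The matrix core.** Player 1 also chooses a bit $M$, with expert mean $m=2p_0+u/4\le1/2$. Player 2 also chooses a sign $Y$, which is uniform under $q$. Each expert draws its two coordinates independently, so all expert probabilities are at least $p_0$. The payoff is
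$$A=\tfrac14Y(m-M)-c_1XY+c_2X(N-n)-c_3(m-M).$$
For nonnegative coefficients, $U_0(p,\cdot)\equiv0$ and $\mathrm{Ex}(p,q)=c_3m$.

The payoff is additive in each player's two coordinates, so regularized best responses are product distributions. Consider the product profile with means
$$\mathbb EX=\xi,\qquad \mathbb EM=m-\sigma,\qquad \mathbb EY=\eta,\qquad \mathbb EN=n+\zeta.$$
The optimality condition for $N$ is $\tau l=c_2\xi$, which holds by definition. The conditions for $X$, $Y$ and $M$ are
$$\begin{aligned}\tau\operatorname{artanh}\xi&=c_1\eta-c_2\zeta,\\ \tau\operatorname{artanh}\eta&=\sigma/4-c_1\xi,\\ \tau\,[\operatorname{logit}m-\operatorname{logit}(m-\sigma)]&=c_3-\eta/4.\end{aligned}\tag{7}$$
Set
$$\Lambda=\tau^2+m\le\tfrac32,\qquad \xi=\frac{ku}{\sqrt\Lambda}\le2k,\qquad \eta=\frac{16\tau\xi}{\sqrt\Lambda}\le32k,$$
and solve (7) successively for $c_1$, $\sigma$ and $c_3$. All three are positive. By (6) and $\tau\eta\le16ku$,
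$$c_1\le\frac{3\tau\xi}\eta=\frac{3\sqrt\Lambda}{16}\le\frac14,\qquad \sigma\le4c_1\xi+8\tau\eta\le129ku\le516km\le\frac m2.$$
The derivative of logit on $[m/2,m]$ is at most $4/m$. Therefore
$$c_3m\le\eta m/4+4\tau\sigma\le520k\tau u.$$
It follows that $c_3\le2080k\le1/4$. Thus $|A|\le1$ and $\mathrm{Ex}(p,q)\le\tau u/2$.

Against $x$, playing $N=1$ with uniform $Y$ earns
$$c_2\xi(1-n)-c_3\sigma\ge\tfrac34\tau l-O(k^2\tau u).$$
With $\xi_0=u/\sqrt\Lambda$, concavity gives
$$\tau l\gtrsim k\min\{\xi_0,\ \tau\log(1+\xi_0/\sqrt{p_0})\}.$$
We check that this minimum is $\gtrsim\Phi_{\rm MG}(u)$. Since $\Lambda\asymp\max\{\tau^2,u,p_0\}$, there are three cases.

- If $\tau^2$ is largest, then $\xi_0\asymp u/\tau\le\tau$. The second term is at least $\tau\log(1+\xi_0/\tau)\gtrsim\xi_0$.
- If $u$ is largest, then $\xi_0\asymp\sqrt u$, and $\log(1+\sqrt{u/p_0})\ge\frac12\log(1+u/p_0)$.
- If $p_0$ is largest, then $\xi_0\asymp u/\sqrt{p_0}\ge\tau u/p_0$. Both terms are $\gtrsim\tau\log(1+u/p_0)$.

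**Choice of $k$.** Recall that $\tau u\le\Phi_{\mathsf C}(u)$. In either core, player 2 therefore earns at least $(ck-Ck^2)\Phi_{\mathsf C}(u)$ against $x$, for absolute constants $c,C>0$. Take $k=\min\{10^{-4},c/(2C)\}$. □

### B.2 Matching Bounds

*Proof of Theorem 4.* For the lower bound, apply Lemma 5 with $u=f$. The experts have exploitability at most $\epsilon$. Since $U_0(p,y)=0$, we have $\mathrm{Ex}(x,y)\ge\max_{y'}U_0(x,y')$.

For the upper bound, the case $f=1$ follows from $\mathrm{Ex}(x,y)\le2\min\{1,\tau B\}$. Otherwise $\epsilon=\tau f\le\Phi_{\mathsf C}(f)$. With one state, Lemma 1 gives
$$\mathrm{Ex}(x,y)\le\min\{\epsilon+D,\ 2\tau L\}.$$
For cMGs, apply Lemma 2, which gives $\kappa\le f$. For MGs, also apply Lemma 3 with $R=1$ and $u=f$. □

*Proof of Corollary 6.* We have $\min\{f/\tau,\sqrt f\}=\min\{1,\sqrt{\epsilon/\tau},\epsilon/\tau^2\}$. If $\tau\le\epsilon^{1/3}$, then $f/p_0\ge p_0^{-1/3}$, so $\tau\log(1+f/p_0)\asymp\tau B$. If $\tau\ge\epsilon^{1/3}$, both of these quantities are at least $\tau\log2\gtrsim\epsilon/\tau^2$, so neither affects the order of the minimum. This proves the first claim.

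For both classes,
$$\Phi_{\mathsf C}(f)\lesssim\min\{1,\tau B,\sqrt{\epsilon/\tau}\}\le\min\{1,(\epsilon B)^{1/3}\}.$$
Matrix games attain this order at $\tau=\epsilon^{1/3}B^{-2/3}$ when $\epsilon B\le1$, and at $\tau=1/B$ otherwise. □

## C MARKOV GAMES: PROOFS OF SECTION 5

We use the inequalities $\theta\le\log(1/\gamma)/B\le2/(BH)\le1/H$.

### C.1 Upper Bounds

When $f=1$, both upper bounds follow from $\mathrm{Ex}(x,y)\le2\min\{1,\tau B\}$. We therefore assume $\epsilon=\tau f$ throughout this subsection.

Call a function $\phi$ from states to $[0,1]$ an *error profile* if:

- (E1) $\mathrm{TV}(x_s,p_s)$ and $\mathrm{TV}(y_s,q_s)$ are at most $\sqrt{\phi(s)}$ for every $s$;
- (E2) $\gamma^t\,\mathbb E^{p,q}\phi(s_t)\le2Hf$ for every $t$;
- (E3) $\varrho(s)\phi(s)\le Hf$ for every $s$.

**Lemma 11.** *Every cMG has an error profile with $D\le4\sqrt\phi$ and $L\le2\log(1+\sqrt{\phi/p_0})$. Every MG also has one with $D\le6H\phi/\tau$ and $L\le6\log(1+\phi/p_0)$.*

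*Proof.* At states where $\phi=1$, the bounds on TV, $D$ and $L$ are trivial.

*Convex games.* Take $\phi=\min\{1,\kappa\}$. Pinsker's inequality gives (E1). Lemma 2 gives the bounds on $D$ and $L$. It also gives (E3), because every state occupancy is at least $\varrho/H$.

For (E2) we use a Hellinger change of measure, as in Foster et al. (2021). Let $P$ and $P'$ be the laws of the trajectory up to $s_t$ under $(p,q)$ and $(x,q)$. Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. Write $\kappa_1(s)=\mathrm{KL}(x_s\|p_s)$. By (3) and the chain rule for KL,
$$\mathbb E^{p,q}\min\{1,\kappa_1(s_t)\}\le2\sum_{j\le t}\mathbb E^{x,q}\kappa_1(s_j)\le2\gamma^{-t}HK_1(x,q).$$
Add the corresponding bound for player 2 and apply Lemma 2.

*Markov games.* Let $V^{x',y'}(s)$ be the unnormalized discounted return from $s$. Set
$$\overline V=\max_{y'}V^{p,y'},\qquad \underline V=\min_{x'}V^{x',q},\qquad g=\overline V-\underline V\ge0,$$
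and take $\phi=\min\{1,g/\tau\}$. We have $\langle\varrho,g\rangle\le H\epsilon$, which gives (E3). The Bellman equations give $g(s)\ge\gamma\,\mathbb E^{p,q}[g(s_{t+1})\mid s_t=s]$, and iterating gives (E2).

Let $V^\tau$ be the unnormalized regularized value of $(x,y)$. Each player solves a regularized MDP from a full-support initial distribution. Each policy is therefore optimal from every state and greedy with respect to $V^\tau$ (Geist et al., 2019). So $(x_s,y_s)$ is the RNE of the matrix
$$Q_s(a,b)=r(s,a,b)+\gamma\,\mathbb E[V^\tau(s')\mid s,a,b].$$
Deviating to the experts shows that
$$\underline V\le V^{x,q}\le V^\tau\le V^{p,y}\le\overline V.$$
Hence $|Q_s|\le H$, $\max_b(Q_s^\top p_s)_b\le\overline V(s)$, and $\min_a(Q_sq_s)_a\ge\underline V(s)$. The experts thus have exploitability at most $g(s)$ in $Q_s$. Lemma 3 with $R=H$ gives (E1) and the bounds on $D$ and $L$. □

**Lemma 12.** *Let $\phi$ be an error profile, $u\in[f,1]$, and $h=\min\{1,p_0^{-1}\sqrt{\phi/u}\}$. For every $y'$,*
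$$\langle d^{x,y'},h\rangle\le24(f/u)^\theta,\qquad \|\lambda^{x,y'}-\lambda^{p,y'}\|_1\le48(f/u)^\theta.$$
*The same holds with the players exchanged.*

*Proof.* Let $m_t=\min\{1,\sum_{j\le t}\mathbb E^{p,y'}h(s_j)\}$. By (E1), $\mathrm{TV}(x_s,p_s)\le h(s)$. The coupling (4) therefore shows that $m_t$ bounds both $\mathbb E^{x,y'}h(s_t)$ and the probability that the two runs differ by the end of step $t$. It suffices to prove
$$(1-\gamma)\sum_t\gamma^tm_t\le24(f/u)^\theta.$$

Replacing $q$ by $y'$ multiplies the probability of a $j$-step path by at most $p_0^{-j}$. Put $Z=2Hf/(p_0^2u)$. Jensen's inequality and (E2) give $\mathbb E^{p,y'}h(s_j)\le\sqrt Z(\gamma p_0)^{-j/2}$. Summing, we get $m_t\le2\sqrt Z(\gamma p_0)^{-t/2}$.

Define $t_0\in\mathbb R$ by $(\gamma p_0)^{t_0}=Z$, so that $\gamma^{t_0}=Z^\theta$. For $t\le t_0$,
$$\gamma^tm_t\le2Z^\theta(p_0/\gamma)^{(t_0-t)/2}.$$
Since $p_0/\gamma\le1/4$, these terms sum to at most $4Z^\theta$. The terms with $t>t_0$ sum to at most $HZ^\theta$. Hence $(1-\gamma)\sum_t\gamma^tm_t\le3Z^\theta$. Finally, $p_0^{-2\theta}\le\gamma^{-2}\le4$ and $(2H)^\theta\le(2H)^{1/H}\le2$, so $Z^\theta\le8(f/u)^\theta$. □

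Let $\psi(t)$ be any of $t$, $\sqrt t$, $\log(1+t/p_0)$ and $\log(1+\sqrt{t/p_0})$. Each is increasing and concave and vanishes at zero. On $[0,1]$, each lies between $t^a$ and $t^a/p_0$, for $a=1$ or $a=1/2$. Consequently
$$\psi(t)\le\psi(t')\min\{1,\ p_0^{-1}\sqrt{t/t'}\}\qquad(0\le t\le t'\le1,\ t'>0).\tag{8}$$

*Upper bound in Theorem 7.* Use the cMG error profile and $u=1$. By (1) and Lemma 12,
$$\mathrm{Ex}(x,y)\le\epsilon+96f^\theta\le97f^\theta.$$
By (8) with $t'=1$, we have $L\le2Bh$. Then (2) and Lemma 12 give $\mathrm{Ex}(x,y)\le96\tau Bf^\theta$. □

*Upper bound in Theorem 9.* By (E3), $\phi\le t':=\min\{1,H\bar f\}$. Take $u=\bar f\le t'$. Inequality (8) and concavity give $\psi(\phi)\le H\psi(\bar f)h$. Lemma 12 then yields
$$\langle d^{x,y'}+d^{x',y},\psi(\phi)\rangle\le48H\,\psi(\bar f)\,(f/\bar f)^\theta.$$
Insert the bounds of Lemma 11 into (1) and (2), using both error profiles for an MG. This produces each term in the minimum defining $\Phi_{\mathsf C}(\bar f)$, multiplied by $O(H^3)(f/\bar f)^\theta$. The additive term in (1) is absorbed, because
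$$\epsilon=\tau\bar f\cdot(f/\bar f)\le\Phi_{\mathsf C}(\bar f)(f/\bar f)^\theta.\qquad\square$$

### C.2 Lower Bounds

*Lower bound in Theorem 9.* Let $T\ge1$ be the least integer with $(\gamma p_0)^T\le f/(2\bar f)$. The states are $0,1,\dots,T$ and $\bot$.

- State $0$ is absorbing and carries the core of Lemma 5 with $u=\bar f$.
- At each state $j\ge1$, only player 2 has a choice: *continue* to $j-1$, with expert probability $p_0$, or *stop* and move to $\bot$.
- State $\bot$ is absorbing. All states other than $0$ pay zero.

Give every state except $T$ initial mass $\varrho_{\min}$. Minimality of $T$ and $f/\bar f\ge\varrho_{\min}$ imply $\varrho_{\min}\le2\cdot8^{1-T}$. Together with $\varrho_{\min}\le1/8$, this gives $(T+1)\varrho_{\min}\le1/2$. So $\varrho(T)\ge1/2$.

For any profile $(x',y')$, the utility is
$$U(x',y')=d^{y'}(0)\,U_0(x'_0,y'_0),\qquad d^{y'}(0)=\sum_{j=0}^T\varrho(j)\,\gamma^j\prod_{i=1}^jy'_i(\text{continue}).$$
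With the matrix core, this is an MG. With the convex core, the quadratic term becomes
$$\frac\tau8\cdot\frac{\big(\sum_{X,N}\lambda(0,X,N)\,X\big)^2}{d(0)}.$$
Its partial derivatives are at most $3/8$ in absolute value, so $\|\nabla F\|_\infty\le1$. The utility is convex for player 1, who cannot affect $d(0)$. For fixed $x'$ it is linear in player 2's occupancy. The game is therefore a cMG.

The policies at state $0$ enter $U^\tau$ only through $d^{y'}(0)\,U_0^\tau(x'_0,y'_0)$, and $d^{y'}(0)>0$. So the RNE exists: it plays the core's RNE at state $0$, and player 2 maximizes over the remaining states.

Since $U(p,\cdot)\equiv0$,
$$\mathrm{Ex}(p,q)\le d^q(0)\,\frac{\tau\bar f}2\le\Big((\gamma p_0)^T+\frac87\varrho_{\min}\Big)\frac{\tau\bar f}2\le\Big(\frac14+\frac47\Big)\tau f\le\epsilon.$$
An exploiter who always continues has $d(0)\ge\gamma^T/2$. By minimality of $T$,
$$\gamma^T\ge\gamma\big(f/(2\bar f)\big)^\theta\ge\tfrac14(f/\bar f)^\theta.$$
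Lemma 5 and $U(p,y)=0$ now give $\mathrm{Ex}(x,y)\gtrsim\Phi_{\mathsf C}(\bar f)(f/\bar f)^\theta$. □

*Lower bound in Theorem 7.* Use the MG above with $\varrho_{\min}=\min\{1/8,f\}$. Then $\bar f=1$, and $\Phi_{\rm MG}(1)\asymp\min\{1,\tau B\}$. □

*Proof of Corollary 8.* We have $f^\theta\ge\epsilon^\theta\ge e^{-BH\theta}\ge e^{-2}$. Apply Theorem 7. □

*Proof of Proposition 10.* Take the core $\frac12X(Y-\frac12)$, with signs $X,Y$ and uniform experts. Then $U_0(p,\cdot)\equiv0$, and the experts' exploitability in the core is $1/4$.

Suppose a regularized saddle point of the core had $\mathbb EX=0$. Player 2 would then only minimize the penalty, so $\mathbb EY=0$. Player 1's regularized cost would have derivative $-1/4$ at $\mathbb EX=0$, a contradiction. The set of saddle points is compact, so $|\mathbb EX|\ge c'>0$ on it. Against any such policy, player 2 can earn at least $c'/4$.

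Embed this core in the chain with $T=1$. Set the expert's continuation probability and the initial masses of $0$ and $\bot$ to $\min\{\epsilon,1/4\}$. Then $\mathrm{Ex}(p,q)\le\epsilon/2$. Every regularized saddle point restricts to a saddle point of the core, so its exploitability is at least $\gamma c'/8$. □
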